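\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\high}[1]{#1_{\mathsf{high}}}
\newcommand{\low}[1]{#1_{\mathsf{low}}}
\newcommand{\tmix}{\mathcal{T}_{\mathsf{mix}}}
\newcommand{\tcut}{\mathcal{T}_{\mathsf{cutoff}}}
\newcommand{\hp}{\hat{\pi}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\bf Airdrop Games via Edge Balance:\\ Short Proofs for Binary Efforts and Uniform Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Georganas, Kiayias and Penna showed that an airdrop game with a threshold technology, binary efforts and uniform costs has a critical reward. As noise vanishes, logit dynamics select success above this reward and failure below it. We prove this in a few lines from the fact that a stationary walk on a path crosses each edge equally often in both directions. The proof needs no potential function, stochastic stability theorem or description of the Nash equilibria. It also corrects the value stated at the critical reward.

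The same balance equation gives a self-contained proof of their two-sided bound on the mixing time of the number of contributors, for any anonymous technology with binary efforts and uniform costs. That bound was obtained from a theorem proved by coupling and spectral methods. Here both sides follow from a sign pattern and one telescoping sum, and the constants improve from $1/24$ and $288$ to $1/4$ and $4$.
\end{abstract}

\section{Introduction}

In an airdrop, the designer of a new blockchain gives away a fraction $\rho$ of its tokens and hopes that the recipients will help to run the system. \citet{GKP}, henceforth GKP, model this as a game with two features:
\begin{itemize}
\item Each recipient keeps her tokens whether or not she contributes, and contributing is \emph{costly}.
\item The worth of the tokens is set by a \emph{technology function} of all the contributions.
\end{itemize}
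Under a \emph{threshold} technology, the system has high value exactly when at least $\tau$ of the $n$ players contribute. Success and failure can then both be equilibria. If the players revise their choices by noisy best responses, two questions arise:
\begin{quote}
\emph{Which outcome prevails in the long run? How long does it take for the long run to arrive?}
\end{quote}
GKP answer both by appealing to general theorems on potential games and Markov chains. We derive the answers directly, by comparing adjacent contribution levels. A small case shows the idea.

\begin{example}[three players, threshold two]
Let $\alpha$ be the cost of contributing, $\beta$ the inverse noise, and $\Delta$ the jump in value at the threshold. Put $x=e^{-\alpha\beta}$ and $y=e^{\beta\rho\Delta/3}$. Balancing upward and downward moves gives the levels $0,1,2,3$ the long-run weights $1,\ 3x,\ 3x^2y,\ x^3y$. As $\beta\to\infty$, level $1$ becomes negligible next to level $0$, and level $3$ next to level $2$. The odds of success are therefore asymptotic to $3x^2y$, and the outcome depends on the sign of $\rho\Delta/3-2\alpha$.
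\end{example}

\subsection{Our Contribution}
We take the main theorem of GKP to be the sharp transition for threshold technologies (their Theorem~6). We also reprove the result of theirs that rests on the most machinery, the mixing time estimate (their Theorem~4). Like the originals, our theorems assume binary efforts, uniform costs, and a value that depends only on the number of contributors.

\paragraph{The sharp transition (Section~\ref{sec:threshold}).}
The original proof has four steps. It shows that the game has a potential, invokes Blume's theorem on potential maximizers, lists the pure Nash equilibria, and compares their potentials in three cases. Our proof of Theorem~\ref{th:main} multiplies $\tau$ ratios of transition probabilities and obtains one formula for all three cases. The finite-noise formula (GKP, Theorem~7) follows because only one of these ratios involves $\rho$. The technique is classical and the original argument is not long. What is gained here is that its prerequisites disappear.

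\paragraph{Mixing time (Section~\ref{sec:binary}).}
The saving is larger for the mixing time. We start the dynamics from the two extreme levels and add up, over all times, the gap between the two distribution functions. This sum telescopes to an explicit expression, which yields both the upper and the lower bound (Theorem~\ref{th:mix}). No coupling, stopping time or eigenvalue is used, and the constants are better.

\paragraph{The exact statements (Section~\ref{sec:example}).}
We prove these results in full, with two corrections and one clarification. The limit that GKP print at the critical reward is the probability of failure, not of success. An exponent in their Theorem~9 is misprinted. Their Theorem~4 has to be read, as in their proof, as a statement about the number of contributors: its upper bound is false for the chain on strategy profiles. One two-player game shows that all three points are necessary. We do not revisit their results on hitting times or on the designer's profit.

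\subsection{Related Work}

\paragraph{Equilibrium selection.}
Logit dynamics are due to \citet{Blume93}. Reducing a symmetric two-action game to a birth and death chain and using its product-form stationary distribution is a standard method; see \citet{Blume03}. GKP themselves record this distribution in their Lemma~1, where they derive it from the Gibbs measure in order to study convergence times. Long-run selection in threshold and other collective-action games was studied earlier by \citet{MW08,MW09}.

\paragraph{Mixing of birth and death chains.}
GKP take their estimate from Theorem~1.1 of \citet{CSC}. The upper bound there combines the no-crossing coupling of \citet{DLP}, a formula for mean hitting times, and a comparison between hitting times of different quantiles. The lower bound uses the spectral representation of passage times. That step could be replaced by the elementary fact that a chain which has mixed soon hits every large set \citep[see][]{PS}. Even then, the two bounds need separate arguments, and the upper bound concerns lazy or continuous-time chains. The logit chain need not be lazy, so a further step is required to cover it. Our proof applies to it directly.

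\paragraph{Sources of our tools.}
Lemma~\ref{le:cross} is the simplest case of the variation-diminishing property of totally positive kernels \citep{Karlin}. \citet{FK} also reduce total variation distance to probabilities of down-sets, for monotone chains with suitable initial distributions. Lemma~\ref{le:sum} is the usual solution of Poisson's equation on a path, and our lower bound uses the standard submultiplicativity of distances between rows \citep{LPW}. We prove all of these facts in the form needed. Our contribution is to combine them, which we have not seen done elsewhere.

\section{Modeling Airdrop Games}\label{sec:model}

\paragraph{Players and utilities.}
Each of $n\ge1$ players picks $a_i\in\{0,1\}$, and $\ell=\sum_i a_i$ is the \emph{level}. Given a cost $\alpha>0$, a reward $\rho\in[0,1]$ and an \emph{anonymous} technology $V:\{0,\dots,n\}\to\mathbb{R}$, player $i$ has utility
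\[
u_i(a)=\frac{\rho}{n}\,V(\ell)-\alpha a_i\ .
\]

\paragraph{Logit dynamics.}
Fix $0\le\beta<\infty$. At each step a uniformly random player $i$ redraws her action, with probabilities proportional to $\exp(\beta u_i)$. Thus, if $j$ of the \emph{other} players contribute, she contributes with the probability $\sigma_j\in(0,1)$ given by
\begin{equation}\label{eq:sigma}
\frac{\sigma_j}{1-\sigma_j}=\exp\Big(\frac{\beta\rho}{n}\big(V(j+1)-V(j)\big)-\alpha\beta\Big),\qquad 0\le j<n\ .
\end{equation}

\paragraph{The level chain.}
The level is itself a Markov chain on $\{0,\dots,n\}$, with transition matrix $P$. It moves up or down by one with probabilities
\begin{equation}\label{eq:pq}
p(\ell)=\frac{n-\ell}{n}\,\sigma_\ell\ ,\qquad q(\ell)=\frac{\ell}{n}\,(1-\sigma_{\ell-1})\ ,
\end{equation}
where $p(n)=q(0)=0$, and otherwise stays put. It is irreducible and $P(0,0)>0$. Hence it has a unique stationary distribution $\hp>0$, to which every row of $P^t$ converges. This is the only theorem on Markov chains that we use. By uniqueness, $\hp$ is also the law of the level of a stationary strategy profile.

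\paragraph{Mixing time.}
Write $\|\mu-\nu\|=\max_A|\mu(A)-\nu(A)|$ for total variation distance. The mixing time $\tmix(\epsilon)$ is the least $t\ge0$ such that $\|P^t(x,\cdot)-\hp\|\le\epsilon$ for every level $x$, and $\tmix=\tmix(1/4)$.

\begin{remark}[the potential]
GKP also allow general efforts, costs $c_i$ and technologies $V(a)$. There $\phi(a)=\frac{\rho}{n}V(a)-\sum_j c_ja_j$ differs from $u_i(a)=\frac{\rho}{n}V(a)-c_ia_i$ by a term free of $a_i$, so it is an exact potential (their Theorem~1). For finite strategy sets, a revision therefore resamples one coordinate of the distribution proportional to $e^{\beta\phi}$, given the others. That distribution is thus stationary, and as $\beta\to\infty$ it becomes uniform on the maximizers of $\phi$ (their Theorem~3). This is the standard argument, and nothing below depends on it.
\end{remark}

\section{Binary efforts and uniform costs}\label{sec:binary}

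\subsection{Edge balance}
The chain can leave the set $[0,j]$ only by the move $j\to j+1$, and can enter it only by the reverse move. In the stationary state the two flows are equal:
\begin{equation}\label{eq:balance}
w_j:=\hp(j)\,p(j)=\hp(j+1)\,q(j+1)\ ,\qquad 0\le j<n\ .
\end{equation}
By \eqref{eq:pq}, the ratio that GKP call the \emph{drift} is therefore
\begin{equation}\label{eq:drift}
d(j):=\frac{\hp(j+1)}{\hp(j)}=\frac{n-j}{j+1}\cdot\frac{\sigma_j}{1-\sigma_j}\ .
\end{equation}

\subsection{Convergence time}
The next theorem strengthens Theorem~4 of GKP, where the constants are $1/24$ and $288$. The proofs of our theorems and corollaries are in Appendix~\ref{app}.

\begin{theorem}[mixing time]\label{th:mix}
Consider any anonymous technology with binary efforts and uniform costs, and any finite $\beta\ge0$. Let $\ell_0$ be a median of $\hp$, meaning that both $\hp([0,\ell_0])$ and $\hp([\ell_0,n])$ are at least $1/2$, and let
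\[
\tcut=\max\left\{\sum_{\ell=0}^{\ell_0-1}\frac{\hp([0,\ell])}{\hp(\ell)p(\ell)}\ ,\ \sum_{\ell=\ell_0+1}^{n}\frac{\hp([\ell,n])}{\hp(\ell)q(\ell)}\right\}.
\]
For $0<\epsilon<1/2$, the mixing time of the level chain satisfies
\[
\Big(\frac12-\epsilon\Big)\,\tcut\ \le\ \tmix(\epsilon)\ \le\ \frac{\tcut}{\epsilon}\ .
\]
In particular, $\tcut/4\le\tmix\le4\,\tcut$.
\end{theorem}

The idea is to follow the gap between the probabilities of being in $[0,k]$ when starting from $0$ and when starting from $n$. For the worst $k$, the sum of this gap over time is within a factor two of $\tcut$. The gap never increases, so it is small after a few multiples of $\tcut$ steps. It also halves every $\tmix$ steps, so its sum is at most $2\tmix$.

\section{Application to threshold technologies}\label{sec:threshold}
Fix an integer $1\le\tau\le n$ and values $\low V<\high V$. The threshold technology has $V(\ell)=\low V$ for $\ell<\tau$ and $V(\ell)=\high V$ for $\ell\ge\tau$. The long-run probability of success is $\high p(\rho)=\hp([\tau,n])$. Set
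\[
\Delta=\high V-\low V\ ,\qquad B=\frac{\beta\Delta}{n}\ ,\qquad \rho_c=\frac{\alpha n\tau}{\Delta}\ .
\]

\subsection{Stochastic stability ($\beta\to\infty$ regime)}
The main theorem follows. We write $f\sim g$ when $f/g\to1$.

\begin{theorem}[sharp transition]\label{th:main}
For any threshold technology with binary efforts and uniform costs, as $\beta\to\infty$ with all other parameters fixed,
\begin{equation}\label{eq:odds}
\frac{\high p(\rho)}{1-\high p(\rho)}\ \sim\ \binom n\tau\, e^{(\rho-\rho_c)B}\ .
\end{equation}
Consequently,
\[
\lim_{\beta\to\infty}\high p(\rho)=
\begin{cases}
1 & \rho>\rho_c\ ,\\[2pt]
\binom n\tau\big/\big(1+\binom n\tau\big) & \rho=\rho_c\ ,\\[2pt]
0 & \rho<\rho_c\ .
\end{cases}
\]
\end{theorem}

GKP state the middle limit as $1/(1+\binom n\tau)$. Their own proof spreads the mass evenly over one bad profile and $\binom n\tau$ good ones, which agrees with the value above.

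\subsection{Non-vanishing noise ($\beta$ finite regime)}
For fixed $\beta$, the reward only rescales the odds of success. This is Theorem~7 of GKP.

\begin{corollary}\label{cor:finite}
For any threshold technology with binary efforts and uniform costs, and any finite $\beta>0$,
\[
\high p(\rho)=\frac{1}{1+C e^{-\rho B}}\ ,\qquad C=\frac{1-\high p(0)}{\high p(0)}\ ,
\]
where $C$ depends only on $\alpha\beta$, $n$ and $\tau$. In particular, $\high p$ is increasing in $\rho$.
\end{corollary}

\subsection{Convergence time}
When success is the likelier outcome, the chain cannot mix before it has had time to climb to the threshold. The following is the bound that GKP derive in the proof of their Theorem~9.

\begin{corollary}\label{cor:time}
For any threshold technology with binary efforts and uniform costs, if $\high p(\rho)>1/2$, then
\[
4\,\tmix\ \ge\ \tcut\ \ge\ e^{\alpha\beta(\tau-1)}\Big/\binom{n}{\tau-1}\ .
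\]
\end{corollary}

\subsection{Why the statements take this form}\label{sec:example}

\begin{example}[one volunteer out of two]
Let $n=2$, $\tau=1$, $\alpha=1$, $\low V=0$ and $\high V=4$, so that $\rho_c=1/2$. By \eqref{eq:drift}, $\hp$ is proportional to $(1,\ 2e^{(2\rho-1)\beta},\ e^{(2\rho-2)\beta})$.
\begin{enumerate}
\item At $\rho=1/2$ we get $\high p\to2/3$, whereas the value printed in Theorem~6 of GKP is $1/3$.
\item At $\rho=1$, put $\eta=1/(1+e^\beta)$. Then $\ell_0=1$ and $p(0)=q(2)=1-\eta$, so $\tcut=1/(1-\eta)\le2$. The lower bound on $\tcut$ printed in their Theorem~9 is $e^{\alpha\beta}e^{\tau-1}/\binom n{\tau-1}=e^\beta$, which fails for large $\beta$.
\item Still at $\rho=1$, the chain on \emph{profiles} leaves $(1,0)$ with probability $\eta$ per step. By symmetry this profile has stationary mass at most $1/2$. Starting there, the distance to stationarity after $t$ steps is at least $1/2-t\eta$. So the profile chain needs at least $(1+e^\beta)/4$ steps to mix, although $\tcut\le2$.
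\end{enumerate}
\end{example}

The lower bound of Theorem~\ref{th:mix} does hold for profiles as well, since passing from profiles to levels cannot increase total variation distance.

\section{Conclusions}
With binary efforts and uniform costs, the balance equation \eqref{eq:balance} gives both the outcome selected under a threshold technology and the mixing time of the level. The first comes from multiplying it along the path, and the second from summing it over the path and over time. With unequal costs the level is in general not a Markov chain, and these arguments do not apply.

\begin{thebibliography}{11}

\bibitem[Blume(1993)]{Blume93}
L.~E. Blume.
\newblock The statistical mechanics of strategic interaction.
\newblock \emph{Games and Economic Behavior}, 5(3):387--424, 1993.

\bibitem[Blume(2003)]{Blume03}
L.~E. Blume.
\newblock How noise matters.
\newblock \emph{Games and Economic Behavior}, 44(2):251--271, 2003.

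\bibitem[Chen and Saloff-Coste(2013)]{CSC}
G.-Y. Chen and L.~Saloff-Coste.
\newblock On the mixing time and spectral gap for birth and death chains.
\newblock \emph{ALEA}, 10(1):293--321, 2013. arXiv:1304.4346.

\bibitem[Ding et~al.(2010)]{DLP}
J.~Ding, E.~Lubetzky, and Y.~Peres.
\newblock Total variation cutoff in birth-and-death chains.
\newblock \emph{Probability Theory and Related Fields}, 146:61--85, 2010. arXiv:0801.2625.

\bibitem[Fill and Kahn(2013)]{FK}
J.~A. Fill and J.~Kahn.
\newblock Comparison inequalities and fastest-mixing Markov chains.
\newblock \emph{Annals of Applied Probability}, 23(5):1778--1816, 2013.

\bibitem[Georganas et~al.(2025)]{GKP}
S.~Georganas, A.~Kiayias, and P.~Penna.
\newblock Airdrop games.
\newblock arXiv:2505.03428, 2025.

\bibitem[Karlin(1968)]{Karlin}
S.~Karlin.
\newblock \emph{Total Positivity, Volume I}.
\newblock Stanford University Press, 1968.

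\bibitem[Levin et~al.(2009)]{LPW}
D.~A. Levin, Y.~Peres, and E.~L. Wilmer.
\newblock \emph{Markov Chains and Mixing Times}.
\newblock American Mathematical Society, 2009.

\bibitem[Myatt and Wallace(2008)]{MW08}
D.~P. Myatt and C.~Wallace.
\newblock When does one bad apple spoil the barrel? An evolutionary analysis of collective action.
\newblock \emph{Review of Economic Studies}, 75(2):499--527, 2008.

\bibitem[Myatt and Wallace(2009)]{MW09}
D.~P. Myatt and C.~Wallace.
\newblock Evolution, teamwork and collective action: Production targets in the private provision of public goods.
\newblock \emph{Economic Journal}, 119:61--90, 2009.

\bibitem[Peres and Sousi(2015)]{PS}
Y.~Peres and P.~Sousi.
\newblock Mixing times are hitting times of large sets.
\newblock \emph{Journal of Theoretical Probability}, 28:488--519, 2015. arXiv:1108.0133.

\end{thebibliography}

\appendix

\section{Postponed Proofs}\label{app}

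\subsection{Proof of Theorem~\ref{th:main} (sharp transition)}
\begin{proof}
By \eqref{eq:sigma} and \eqref{eq:drift},
\begin{equation}\label{eq:drift-threshold}
d(j)=\frac{n-j}{j+1}\,e^{-\alpha\beta}\cdot
\begin{cases}
e^{\rho B} & j=\tau-1\ ,\\
1 & \text{otherwise.}
\end{cases}
\end{equation}
Thus $d(j)\to0$ for every $j\ne\tau-1$. On each side of the threshold, the lowest level therefore carries almost all of that side's mass, and
\[
\frac{\hp([\tau,n])}{\hp([0,\tau-1])}\ \sim\ \frac{\hp(\tau)}{\hp(0)}\ =\ d(0)\cdots d(\tau-1)\ =\ \binom n\tau e^{\rho B-\alpha\beta\tau}\ .
\]
Since $\alpha\beta\tau=\rho_cB$, this is \eqref{eq:odds}. The three limits follow because $B\to\infty$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}
\begin{proof}
By \eqref{eq:drift-threshold}, raising the reward from $0$ to $\rho$ multiplies $\hp(\ell)/\hp(0)$ by $e^{\rho B}$ for $\ell\ge\tau$, and leaves it unchanged for $\ell<\tau$. So it multiplies the odds of success by $e^{\rho B}$. At $\rho=0$ these odds are $1/C$, and the drifts involve only $n$ and $\alpha\beta$.
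\end{proof}

\subsection{Proof of Theorem~\ref{th:mix} (mixing time)}
Write $\osc f=\max f-\min f$. For $0\le k<n$ and $t\ge0$, define
\[
F_k=\hp([0,k])\ ,\qquad f_{t,k}(x)=P^t(x,[0,k])\ ,\qquad G_t(k)=f_{t,k}(0)-f_{t,k}(n)\ .
\]
Note that $f_{t+1,k}=Pf_{t,k}$. The first lemma shows that the gaps $G_t(k)$ control total variation distance, and the second computes their sum.

\begin{lemma}\label{le:cross}
We have $G_t(k)=\osc f_{t,k}$, and $\|P^t(x,\cdot)-P^t(y,\cdot)\|\le\max_kG_t(k)$ for all levels $x,y$.
\end{lemma}
\begin{proof}
Call a row vector $v$, padded with zeros, \emph{single-crossing} if for some integer $m$ we have $v(j)\ge0$ for $j\le m$ and $v(j)\le0$ for $j>m$.

Split a step in two, $P=P_\downarrow P_\uparrow$. First the revising player is set aside, which takes the count from $\ell$ to $\ell-1$ with probability $\ell/n$ and otherwise keeps it. Then she acts, which takes it from $j$ to $j+1$ with probability $\sigma_j$ and otherwise keeps it. For $v$ as above, $(vP_\downarrow)(j)$ is a nonnegative combination of $v(j)$ and $v(j+1)$. It is therefore nonnegative for $j<m$ and nonpositive for $j>m$. Whatever its sign at $m$, the vector $vP_\downarrow$ is single-crossing. The same holds for $vP_\uparrow$, with $m+1$ in place of $m$.

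By induction on $t$, the vector $P^t(x,\cdot)-P^t(y,\cdot)$ is single-crossing whenever $x<y$. Its entries add up to zero. So its partial sums $f_{t,k}(x)-f_{t,k}(y)$ are nonnegative, and the largest of them is the sum of its positive entries, which is $\|P^t(x,\cdot)-P^t(y,\cdot)\|$. Nonnegativity says that $f_{t,k}$ is nonincreasing, and both claims follow.
\end{proof}

\begin{lemma}\label{le:sum}
For $0\le k<n$,
\begin{equation}\label{eq:sum}
S_k:=\sum_{t\ge0}G_t(k)=\sum_{j=0}^{n-1}\frac{\min\{F_j(1-F_k),\ F_k(1-F_j)\}}{w_j}\ .
\end{equation}
\end{lemma}
\begin{proof}
For any function $f$ and any $0\le j<n$,
\[
w_j\big(f(j)-f(j+1)\big)=\sum_{x\le j}\hp(x)\,(f-Pf)(x)\ .
\]
Indeed, the right side is $\sum_{x\le j}\sum_y\hp(x)P(x,y)(f(x)-f(y))$, and by \eqref{eq:balance} the two terms of each edge inside $[0,j]$ cancel. Take $f=f_{t,k}$ and sum over $t$. The right side telescopes, because $Pf_{t,k}=f_{t+1,k}$. Since $f_{0,k}$ is the indicator of $[0,k]$ and $f_{t,k}\to F_k$, we get
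\[
w_j\sum_{t\ge0}\big(f_{t,k}(j)-f_{t,k}(j+1)\big)=\min\{F_j,F_k\}-F_jF_k\ .
\]
Divide by $w_j$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mix}]
By \eqref{eq:balance}, $\tcut=\max\{T_-,T_+\}$, where
\[
T_-=\sum_{j=0}^{\ell_0-1}\frac{F_j}{w_j}\ ,\qquad T_+=\sum_{j=\ell_0}^{n-1}\frac{1-F_j}{w_j}\ .
\]

\emph{Upper bound.} In \eqref{eq:sum}, bound the minimum by its first entry for $j<\ell_0$ and by its second for $j\ge\ell_0$. This gives $S_k\le(1-F_k)T_-+F_kT_+\le\tcut$. Averaging cannot increase oscillation, so $G_t(k)=\osc f_{t,k}$ is nonincreasing in $t$. Hence $G_t(k)\le\tcut/(t+1)$. As $\hp=\hp P^t$ is a mixture of the rows of $P^t$, Lemma~\ref{le:cross} gives
\[
\|P^t(x,\cdot)-\hp\|\le\frac{\tcut}{t+1}\qquad\text{for every }x\ .
\]
Take $t=\lfloor\tcut/\epsilon\rfloor$.

\emph{Lower bound.} Let $T=\tmix(\epsilon)$. Any two rows of $P^T$ are within distance $2\epsilon$, so $\osc(P^Tf)\le2\epsilon\osc f$ for every $f$. Thus $G_{t+T}(k)\le2\epsilon\,G_t(k)$. The first $T$ terms of $S_k$ are each at most $1$, so $S_k\le T+2\epsilon S_k$. That is,
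\[
T\ge(1-2\epsilon)\max_kS_k\ .
\]
Keeping only the terms $j<\ell_0$ of \eqref{eq:sum}, or only the terms $j\ge\ell_0$, gives
\[
S_{\ell_0-1}\ge(1-F_{\ell_0-1})\,T_-\ge\frac{T_-}{2}\ ,\qquad S_{\ell_0}\ge F_{\ell_0}\,T_+\ge\frac{T_+}{2}\ .
\]
(Omit the first if $\ell_0=0$, when $T_-=0$, and the second if $\ell_0=n$, when $T_+=0$.) Hence $\max_kS_k\ge\tcut/2$, as required.
\end{proof}

\begin{remark}[lazy chains]
The game entered only in showing that $P$ preserves single-crossing vectors. This also holds for every irreducible birth and death chain with all $P(\ell,\ell)\ge1/2$. Indeed, if $v$ crosses at $m$, with $0\le m<n$, then $vP$ is nonnegative below $m$ and nonpositive above $m+1$, while
\[
(vP)(m)\ \ge\ \tfrac12\big(v(m)+v(m+1)\big)\ \ge\ (vP)(m+1)\ .
\]
So the bounds of Theorem~\ref{th:mix} hold for the lazy chains of \citet{CSC} too, with $\tcut$ computed from the lazy chain's own transition probabilities.
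\end{remark}

\subsection{Proof of Corollary~\ref{cor:time}}
\begin{proof}
Since $F_{\tau-1}<1/2$, we have $\ell_0\ge\tau$. By Theorem~\ref{th:mix} and \eqref{eq:drift-threshold},
\[
4\,\tmix\ \ge\ \tcut\ \ge\ \frac{F_{\tau-1}}{w_{\tau-1}}\ \ge\ \frac{\hp(0)}{\hp(\tau-1)}\ =\ e^{\alpha\beta(\tau-1)}\Big/\binom n{\tau-1}\ .\qedhere
\]
\end{proof}

\end{document}
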